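\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\MS}{\textsc{MultiSqueeze}}
\newcommand{\DS}{\textsc{DoubleSqueeze}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{\MS: Parallel Stochastic Optimization\\ at the Bandwidth Limit of a Parameter Server}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressed parallel training is usually judged by whether it has linear speedup in the number of workers $n$. Such guarantees let the traffic at the parameter server grow with $n$. We determine how much speedup is possible when the server handles $B$ bits per iteration in total. For smooth non-convex problems in high dimension $d$, with gradient noise $\sigma$ and target gradient norm $\eta$, the best speedup is
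\[
\min\Big\{n,\ 1+\frac{\sigma}{\eta}\sqrt{B/d}\Big\},
\]
until the iteration count of noiseless gradient descent is reached. The lower bound holds for every protocol, with arbitrary compression and adaptive division of the bandwidth. Under bounded variance the law is tight up to constants, and it shows that the $T^{-2/3}$ term in the rate of double-pass error-compensated SGD is unavoidable. For mean-square smooth losses, where a single worker can use variance reduction, the same law holds up to logarithms. It is attained by a new algorithm, \MS, whose workers follow the model at geometrically spaced rates. \MS\ matches the optimal iteration count of unlimited communication while the server handles, on average, only $O(\log^2 n)$ vectors per iteration in both directions together.
\end{abstract}

\section{Introduction}

In data-parallel training, $n$ workers and a parameter server solve
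\begin{equation}\label{eq:main}
\min_{x\in\R^d}\quad f(x)=\E_{\zeta\sim\mathcal D}F(x;\zeta),
\end{equation}
where each worker draws its own samples from $\mathcal D$. The function $f$ may be non-convex, and the goal is a point with $\|\nabla f(x)\|\le\eta$.

Every message passes through the server, so its bandwidth limits the whole system. \citet{tang19} proposed \DS, which compresses the messages in both directions and compensates the compression errors. If these errors are bounded by $\epsilon$, the average squared gradient norm after $T$ iterations is at most of order
\begin{equation}\label{eq:ds}
\frac{\sigma}{\sqrt{nT}}+\frac{\epsilon^{2/3}}{T^{2/3}}+\frac1T .
\end{equation}
The first term expresses linear speedup. However, a server of fixed bandwidth can accept more workers only by compressing harder, which increases $\epsilon$. So \eqref{eq:ds} leaves a basic question open:
\begin{quote}
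\emph{How much speedup can a server of a given bandwidth deliver, if the optimizer, the compression and the schedule may all be chosen freely?}
\end{quote}
The server might listen only to workers whose samples look informative. It might tell each worker which direction to report, or let some workers average for a long time while others move ahead. An answer must account for all such strategies.

We answer the question for the two standard classes of non-convex problems. Our contributions are the following.
\begin{itemize}
\item \textbf{A square-root law for speedup:} With $B$ bits per iteration, the best speedup over one worker is $\min\{n,1+(\sigma/\eta)\sqrt{B/d}\}$, until the noiseless iteration count is reached. Doubling the number of useful workers takes four times the bandwidth.
\item \textbf{Variance reduction with polylogarithmic traffic:} For mean-square smooth losses, \MS\ has the optimal iteration count with $O(\log^2 n)$ vectors per iteration. At the largest useful $n$, the best earlier guarantee that we know needs about $\sqrt n$ vectors per iteration on the uplink alone.
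\item \textbf{A lower bound for all protocols:} We do not restrict the form of the messages, the iterates or the interaction. The bound holds even if the downlink is free and bandwidth can be saved for later use.
\item \textbf{Optimality of the exponent $2/3$:} Under bounded variance, whenever communication helps at all, the optimal rate is \eqref{eq:ds} with $\epsilon=\sigma\sqrt{d/B}$.
\end{itemize}

\paragraph{Notations and definitions}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a multilinear map.
\item $L$, $\Delta$ and $\sigma^2$ bound the smoothness, the initial gap and the variance (Assumption~\ref{ass:var}).
\item $\Lambda:=L\Delta/\eta^2$ is the noiseless iteration count, and $s:=\sigma/\eta$ is the relative noise level.
\item $S(B):=\min\{n,\,1+s\sqrt{B/d}\}$.
\item $c$ and $C$ are positive absolute constants that may change between occurrences. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide such constants.
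\end{itemize}

\section{Related Work}

\subsection{Parallel Stochastic Optimization}
With unlimited communication, the optimal number of samples is of order $\Lambda s^2$ under bounded variance and $\Lambda s+s^2$ under mean-square smoothness \citep{arjevani23}. The second rate is attained by SPIDER \citep{fang18} and by nested variance reduction \citep{zhou18}. The latter keeps reference points at several scales, as do tree-based private estimators \citep{arora23}. We borrow the recursion of SPIDER and the idea of nested reference points. What is new in \MS\ is that each scale runs one period late on its own group of workers, so that long local averages replace messages.

\subsection{Compressed Communication}
Quantization \citep{alistarh17} and error compensation \citep{seide14,stich18,karimireddy19,tang19} shorten the messages. Decentralized training \citep{lian17} removes the server in order to avoid its load of $n$ vectors per iteration. MARINA \citep{gorbunov21} and DASHA \citep{dasha23} combine compression with variance reduction. If every worker sends $d/r$ coordinates per sample, the guarantee of DASHA for small $\eta$ is $O(\Lambda(1+r/\sqrt n+s/n))$ iterations. At $n=s$ it reaches $O(\Lambda)$ with $\sqrt n$ vectors per iteration. With one vector per iteration in total, its best value is $\Lambda s^{1/3}$, of order $\eta^{-7/3}$. We obtain $\eta^{-2}$ up to logarithms, and we also pay for the downlink.

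\subsection{Lower Bounds}
\citet{huang22} prove lower bounds for adversarially chosen compressors. \citet{acharya21} allow arbitrary quantizers that see one gradient at a time. The closest results are those of \citet{shadowheart24} and \citet{tyurin25}, extended to general graphs by \citet{tyurin26}. For bounded variance, the first two already contain the square-root term of our law. Their lower bounds concern links of fixed speeds, zero-respecting algorithms and random sparsification. They use noise that reveals a new direction completely to an occasional lucky worker. This noise is not hard in our model, since the server could give that worker the whole channel.

We use Gaussian noise and tools from distributed mean estimation \citep{zhang13,braverman16}; see also \citet{kim26} for a reduction from optimization to that problem. Our information bound follows the Fisher information argument of \citet{barnes20}, combined with a log-Sobolev inequality as in \citet{aras19}. The hard function uses the random rotations of \citet{carmon20} and the smoothed progress indicator of \citet{arjevani23}. Its main new feature is a gate that hides the next direction until a constant fraction of the current one has been learned.

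\section{Parallel Multi-Rate Algorithms}

We first fix the communication model and the compression operators. We then describe \MS\ and write its gradient estimate as a telescoping sum.

\subsection{Communication Model}\label{sec:model}
A \emph{protocol} runs for $T$ iterations, each with two parts.
\begin{itemize}
\item (\textbf{Compute}) Each worker chooses two points, draws a fresh private sample $\zeta\sim\mathcal D$, and obtains $F(\cdot;\zeta)$ and $\nabla F(\cdot;\zeta)$ at both points.
\item (\textbf{Communicate}) The server repeatedly selects a worker and either reads one bit from it or sends one bit to it, until it decides to stop.
\end{itemize}
Every choice may depend on all that the node has seen, and on private and shared randomness. At the end, worker $1$ outputs $\hat x$. The protocol \emph{solves} a problem if $\|\nabla f(\hat x)\|\le\eta$ with probability at least $2/3$. It has \emph{bandwidth} $B$ if the server reads and sends at most $B$ bits in each iteration. A bit sent to $m$ workers counts $m$ times.

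\subsection{Compression Operators}\label{sec:comp}
Both of our operators round to the grid $(r/\sqrt d)\mathbb Z^d$.
\begin{itemize}
\item \textbf{Nearest rounding} $Q_r$ satisfies $\|Q_r[v]-v\|\le r/2$.
\item \textbf{Randomized rounding} $\widetilde Q_r$ moves each coordinate to one of its two neighboring grid values, without bias. It satisfies $\|\widetilde Q_r[v]-v\|\le r$ and $\E\|\widetilde Q_r[v]-v\|^2\le r^2/4$.
\end{itemize}
An integer $z$ has a prefix code of length $O(\log(2+|z|))$. By concavity, a grid vector of norm at most $\rho r$ can therefore be sent in $O(d\log(2+\rho))$ bits.

\subsection{Algorithm Description}
The algorithm has one integer parameter $q$, with $48s/n\le q\le s$. Put
\begin{equation}\label{eq:par}
\gamma=\frac\eta L,\qquad J=\Big\lceil\log_2\frac sq\Big\rceil,\qquad r_k=2^kq\gamma,\qquad w_k=\min\{J+1,\,(J+1-k)^2\}.
\end{equation}
Worker $1$ is the \emph{leader}. For $k=0,\dots,J$, \emph{group} $k$ consists of $2^kw_k$ further workers. Time is divided into epochs, in each of which the leader takes $q$ steps of length at most $\gamma$. Its model at the start of epoch $e$ is $x^e$, with $x^e=0$ for $e\le0$.

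\begin{itemize}
\item (\textbf{Leader: Compress}) Level $k$ has a coarse copy of the model, called its \emph{anchor}, which is refreshed every $2^k$ epochs by error-compensated rounding. We set $a_{k,0}=\delta_{k,0}=0$. For $p\ge1$, at the start of epoch $(p-1)2^k$, the leader computes
\begin{equation}\label{eq:anchor}
v=x^{(p-1)2^k}-x^{(p-2)2^k}+\delta_{k,p-1},\qquad
a_{k,p}=a_{k,p-1}+Q_{r_k}[v],\qquad
\delta_{k,p}=v-Q_{r_k}[v].
\end{equation}
\item (\textbf{Group: Compute}) For $p\ge0$, \emph{job} $(k,p)$ occupies group $k$ during epochs $(p-1)2^k,\dots,p2^k-1$. Each member draws $q^2$ samples per epoch and averages, over the whole job,
\begin{equation}\label{eq:job}
\nabla F(a_{k,p};\zeta)-\nabla F(a_{k+1,\lfloor p/2\rfloor};\zeta)\quad(k<J),
\qquad\qquad \nabla F(a_{J,p};\zeta)\quad(k=J).
\end{equation}
At the end of the job it sends this average, compressed by $\widetilde Q_\eta$.
\item (\textbf{Parameter server: Aggregate}) The server stores the mean $g_{k,p}$ of these messages. At the start of epoch $e\ge0$ it sends the leader
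\[
g^e=\widetilde Q_\eta\Big[\sum_{k=0}^J g_{k,\lfloor e/2^k\rfloor}\Big].
\]
\item (\textbf{Leader: Update}) The leader corrects $g^e$ with its own samples and takes $q$ normalized steps.
\end{itemize}
Algorithm~\ref{alg} gives the schedule. There $D_b(x,x')$ is the average of $\nabla F(x;\zeta)-\nabla F(x';\zeta)$ over $b$ fresh samples of the leader, and $v/\|v\|$ is read as $0$ if $v=0$.

\begin{algorithm}[t]
\caption{\MS}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $q$ and the parameters \eqref{eq:par}.
\FOR{$e=-2^J,\dots,\lceil\Lambda/q\rceil-1$}
\STATE \textbf{On leader:} refresh the anchors that are due by \eqref{eq:anchor} and send their increments.
\STATE \textbf{On server:} forward each level-$k$ increment to group $k$ and, if $k\ge1$, to group $k-1$.
\STATE \textbf{On groups (in parallel with the leader):} add $q^2$ samples per worker to the current jobs \eqref{eq:job}.
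\IF{$e\ge0$}
\STATE \textbf{On leader:} receive $g^e$; set $x_0=x^e$ and $v_0=g^e+D_{q^2}(x_0,a_{0,e})$.
\STATE \quad For $t=0,\dots,q-1$: $\ x_{t+1}=x_t-\gamma v_t/\|v_t\|$, $\ v_{t+1}=v_t+D_q(x_{t+1},x_t)$.
\STATE \quad Set $x^{e+1}=x_q$.
\ENDIF
\STATE \textbf{On groups:} send the compressed results of the jobs that end in this epoch.
\ENDFOR
\STATE \textbf{Output:} a uniformly random one of the points $x_t$ with $e\ge0$ and $0\le t<q$.
\end{algorithmic}
\end{algorithm}

\subsection{Mathematical Form of the Gradient Estimate}
Fix $e\ge0$ and let $p_k=\lfloor e/2^k\rfloor$, so that $p_{k+1}=\lfloor p_k/2\rfloor$. The quantities estimated by the jobs $(k,p_k)$ add up to
\begin{equation}\label{eq:tele}
\sum_{k<J}\big(\nabla f(a_{k,p_k})-\nabla f(a_{k+1,p_{k+1}})\big)+\nabla f(a_{J,p_J})=\nabla f(a_{0,e}).
\end{equation}
The anchors are old and heavily rounded, but they cancel exactly. Their inaccuracy affects only the variance.

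The two anchors of a level-$k$ job are about $2^kq$ steps apart, so the job needs about $4^kq^2$ samples. It lasts long enough for one worker to collect $2^kq^2$ of them. Hence it needs about $2^k$ messages every $2^k$ epochs. Up to the weights $w_k$, every level costs one vector per epoch, however large its group is.

\section{Convergence Analysis}

We consider two classes of problems. The first is the usual one for SGD, and the second is the usual one for variance reduction.

\begin{assumption}\label{ass:var}
The problem \eqref{eq:main} has the following properties.
\begin{enumerate}
\item \textbf{Lipschitz gradient:} $\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|$ for all $x,x'$.
\item \textbf{Bounded gap:} $f(0)-\inf f\le\Delta$.
\item \textbf{Bounded variance:} $\E\nabla F(x;\zeta)=\nabla f(x)$ and $\E\|\nabla F(x;\zeta)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.
\end{enumerate}
\end{assumption}

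\begin{assumption}[Mean-square smoothness]\label{ass:mss}
$\E\|\nabla F(x;\zeta)-\nabla F(x';\zeta)\|^2\le L^2\|x-x'\|^2$ for all $x,x'$.
\end{assumption}

Throughout, the accuracy satisfies
\begin{equation}\label{eq:range}
\eta\le c_0\min\{\sigma,\ L\Delta/\sigma\}
\end{equation}
for a sufficiently small absolute constant $c_0$. Equivalently, $1/c_0\le s\le c_0\Lambda$.

\begin{theorem}\label{thm:up}
Under Assumptions~\ref{ass:var} and~\ref{ass:mss}, in any dimension and for any integer $q\in[48s/n,\,s]$, \MS\ uses at most $n$ workers and satisfies
\[
\E\|\nabla f(\hat x)\|\le18\eta .
\]
Its computation takes $O(\Lambda q)$ iterations, and the server receives and sends $O(\Lambda q^{-1}\log^2n)$ vectors in total. With probability at least $0.99$, all these vectors fit in $O(d\log\Lambda)$ bits each.
\end{theorem}

The next theorem shows that this trade-off between time and traffic is optimal up to logarithms. It also gives the corresponding limit under Assumption~\ref{ass:var} alone.

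\begin{theorem}\label{thm:low}
Let $d\ge\Lambda^{C}\log(2n)$ and $B>0$. Consider any protocol with $T$ iterations in which the server reads at most $BT$ bits in total and sends any number of bits.
\begin{enumerate}
\item If it solves every problem satisfying Assumption~\ref{ass:var}, then $T\gtrsim\Lambda\big(1+s^2/S(B)\big)$.
\item If it solves every problem satisfying Assumptions~\ref{ass:var} and~\ref{ass:mss}, then $T\gtrsim\Lambda\big(1+s/S(B)\big)$.
\end{enumerate}
\end{theorem}

Let $T_1$ and $T_2$ be the least numbers of iterations in which a protocol of bandwidth $B$ solves all problems of the first and of the second class.

\begin{corollary}\label{cor}
For all integers $n,B\ge1$ and $d\ge\Lambda^C\log(2n)$,
\[
T_1\asymp\Lambda+\frac{\Lambda s^2}{S(B)},
\qquad\qquad
\Lambda+\frac{\Lambda s}{S(B)}\ \lesssim\ T_2\ \lesssim\ \Lambda+\frac{\Lambda s}{S(B/\log^3\Lambda)} .
\]
\end{corollary}

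These results have several consequences. In the rates below we treat $L$ and $\Delta$ as constants, and $\eta$ and $d$ are in the range of the corollary.
\begin{itemize}
\item (\textbf{Speedup}) One worker needs of order $\Lambda s^2$ or $\Lambda s$ iterations. In both classes the speedup is therefore $S(B)$, up to the logarithm in the second, until $T$ reaches $\Lambda$. For large $n$, linear speedup requires $B\gtrsim dn^2/s^2$.

\item (\textbf{Comparison to \DS}) Solving $T_1\asymp T$ for $\eta$ gives the optimal rate
\[
\eta^2\asymp\frac{\sigma}{\sqrt{nT}}+\min\Big\{\frac{\epsilon^{2/3}}{T^{2/3}},\ \frac{\sigma}{\sqrt T}\Big\}+\frac1T,
\qquad \epsilon=\sigma\sqrt{d/B}.
\]
The second entry of the minimum is the rate of a worker that ignores the server. Apart from that option, all three terms of \eqref{eq:ds} are necessary.

\item (\textbf{Smooth losses}) Under Assumption~\ref{ass:mss}, up to a factor $\log^{3/2}\Lambda$ in the middle term, the optimal rate is
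\[
\eta^2\asymp\Big(\frac{\sigma}{nT}\Big)^{2/3}+\min\Big\{\frac{\sqrt{d/B}}{T},\ \Big(\frac\sigma T\Big)^{2/3}\Big\}+\frac1T .
\]
In particular, a server with $B=d\log^3\Lambda$ is within a constant factor of a server with unlimited bandwidth, for every $n$.

\item (\textbf{Time times communication}) Suppose the workers send $M$ bits in total and beat a single worker by a large enough constant factor. Theorem~\ref{thm:low} with $B=M/T$ gives $TM\gtrsim d\Lambda^2s^2$ in the first class and $TM\gtrsim d\Lambda^2$ in the second. These bounds also hold for all-reduce and gossip schemes with a public schedule, since a server with a free downlink can relay their messages.
\end{itemize}

\section{Conclusion}

The speedup that a parameter server can deliver grows as the square root of its bandwidth. This accounts for the $T^{-2/3}$ term of error-compensated SGD. It also shows that variance reduction needs essentially no more bandwidth than minibatch SGD with the same number of workers.

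Our results are theoretical and have several limits. The upper bounds use a common data distribution, whereas \DS\ allows the distributions to differ. The lower bounds assume fresh samples and a dimension polynomial in $\Lambda$. Under Assumption~\ref{ass:mss}, a factor of at most $\log^{3/2}\Lambda$ remains between the two bounds, and we do not know whether some logarithm is necessary.

\newpage
\appendix
\begin{center}{\LARGE\bf Supplementary}\end{center}

\section{Proof of Theorem~\ref{thm:up}}\label{app:up}

\begin{proof}
\textbf{Workers.} By \eqref{eq:par}, $s\le2^Jq<2s$. The groups contain at most
\[
2^J\sum_{i\ge0}2^{-i}(i+1)^2=12\cdot2^J<24s/q\le n/2
\]
workers. Since $n\ge48$, there is room for the leader. Moreover,
\begin{equation}\label{eq:w}
\sum_k\frac1{w_k}\le1+\frac{\pi^2}6<3,\qquad
\sum_kw_k\le(J+1)^2,\qquad
J+1\lesssim\min\{\log n,\log\Lambda\}.
\end{equation}

\textbf{Anchors.} Induction in \eqref{eq:anchor} gives $a_{k,p}=x^{(p-1)2^k}-\delta_{k,p}$ and $\|\delta_{k,p}\|\le r_k/2$. The model moves by at most $r_k$ in $2^k$ epochs. Hence each anchor increment has norm at most $2r_k$ and takes $O(d)$ bits. The epochs $(p-1)2^k$ and $(\lfloor p/2\rfloor-1)2^{k+1}$ differ by $2^k$ or $2^{k+1}$, the second being the earlier. Therefore
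\begin{equation}\label{eq:dist}
\|a_{k,p}-a_{k+1,\lfloor p/2\rfloor}\|\le2r_k+\tfrac12r_k+\tfrac12r_{k+1}\le4r_k,
\qquad \|x^e-a_{0,e}\|\le\tfrac32q\gamma .
\end{equation}

\textbf{Estimation error.} Fix an epoch $e\ge0$ and a step $t<q$. Let $\xi_k$ be $g_{k,p_k}$ minus its term in \eqref{eq:tele}. Then $v_t-\nabla f(x_t)$ is the sum of $\xi_J,\dots,\xi_0$, the rounding error of the server, and the errors of $t+1$ averages taken by the leader.

These summands are orthogonal in $L^2$. Indeed, the query points of a job are fixed when it starts, so we may regard all its samples and rounding coins as drawn at that moment. Job $(k+1,p_{k+1})$ starts strictly before job $(k,p_k)$. In the order listed, each summand therefore has mean zero given everything drawn before it.

For $k<J$, Assumption~\ref{ass:mss}, \eqref{eq:dist} and $Lr_k=2^kq\eta$ give
\[
\E\|\xi_k\|^2\le\frac1{2^kw_k}\Big(\frac{16L^2r_k^2}{2^kq^2}+\frac{\eta^2}4\Big)\le\frac{17\eta^2}{w_k}.
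\]
The same bound holds for $k=J$, because $\sigma^2/(2^Jq^2)\le2^J\eta^2$. Adding all terms and using \eqref{eq:w},
\[
\E\|v_t-\nabla f(x_t)\|^2\le51\eta^2+\frac{\eta^2}4+\frac{9\eta^2}4+\frac{t\eta^2}q\le(8\eta)^2 .
\]

\textbf{Descent.} For any vectors $g,v$ we have $\langle g,v/\|v\|\rangle\ge\|g\|-2\|v-g\|$. Smoothness then gives
\[
f(x_{t+1})\le f(x_t)-\gamma\|\nabla f(x_t)\|+2\gamma\|v_t-\nabla f(x_t)\|+\frac{L\gamma^2}2 .
\]
The algorithm takes at least $\Lambda$ steps. Summing over them yields
\[
\E\|\nabla f(\hat x)\|\le\frac{\Delta}{\gamma\Lambda}+16\eta+\frac\eta2\le18\eta .
\]

\textbf{Cost.} There are $N=2^J+\lceil\Lambda/q\rceil\lesssim\Lambda/q$ epochs, each with at most $2q^2$ iterations of computation. A member of group $k$ receives and sends $O(1)$ vectors every $2^k$ epochs, and the leader accounts for $O(N)$ vectors. The total is $O(N\sum_kw_k)=O(N(J+1)^2)$ vectors.

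All iterates and anchors have norm $O(\Lambda\gamma)$, and $\|\nabla f(0)\|^2\le2L\Delta$. So every input of $\widetilde Q_\eta$ has second moment $O(\Lambda^2\eta^2)$. There are $O(\Lambda\log^2\Lambda)$ such inputs. By Markov's inequality, with probability at least $0.99$ all have norm $O(\Lambda^3\eta)$, and then each message takes $O(d\log\Lambda)$ bits.
\end{proof}

\section{Proof of Theorem~\ref{thm:low}}

We build a problem whose solution requires learning $K$ hidden directions one after another. We then show that each direction costs as much time as a distributed mean estimation problem in dimension $d$. Until the final rescaling, $K\ge2$ is an integer, $\nu\ge1$ is a noise level, and
\begin{equation}\label{eq:d}
d\ge(K\nu)^{C}\log(2n)
\end{equation}
for a sufficiently large $C$.

\subsection{A Gated Chain}
Fix two smooth functions. The first, $\psi:\R\to[0,1]$, equals $1$ on $(-\infty,\frac1{400}]$ and $0$ on $[\frac1{100},\infty)$. The second, $\phi$, is supported in $[-\frac12,\frac12]$ and satisfies $\phi(t)=t$ on $[-\frac14,\frac14]$. For a small constant $\alpha\in(0,\frac1{100})$, let $V$ be a smooth function with $|V'|\le3$ such that
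\begin{itemize}
\item $V(t)=t$ for $t\le\alpha$ and for $t\ge2$, and $V(t)=t-1$ on $[\frac34,\frac54]$;
\item $V\le2\alpha$ on $(-\infty,1]$, and $|V|\ge\frac1{10}$ outside $(-\frac14,\frac14)\cup(\frac34,\frac54)$.
\end{itemize}
For example, interpolate the points $(2\alpha,2\alpha)$, $(0.2,-0.3)$, $(0.7,-0.3)$, $(1.3,0.3)$, $(1.9,1.9)$ linearly, extend by the identity, and convolve with a symmetric mollifier of radius $\alpha$. Put $W(t)=\int_0^t(r-V(r))\,dr$. This function is bounded and vanishes for $t\le\alpha$.

For $y\in\R^K$, $\rho\ge0$ and a large constant $A$, define
\begin{align*}
\Gamma(y,\rho)&=\rho+\sum_{k=1}^K\big(V(y_k)^2-y_k^2\big),
\qquad\qquad
P(y)=\sum_{i=1}^K\psi\Big(\sum_{k<i}(y_k-1)^2\Big)\phi(y_i),\\
H(y,\rho)&=\frac\rho2-\psi\Big(\frac{\rho}{AK}\Big)\Big[\sum_{k=1}^KW(y_k)+3\alpha\,\psi\big(\Gamma(y,\rho)\big)P(y)\Big].
\end{align*}
Let $u_1,\dots,u_K\in\R^d$ be orthonormal. Write $t_k=\langle u_k,x\rangle$, $\bar f(x)=H(t,\|x\|^2)$ and $R=\sqrt{AK}/10$. The term $P$ pushes the first unfinished coordinate away from $0$. The gate $\psi(\Gamma)$ switches this push off when $x$ has a large component outside the hidden directions.

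\begin{lemma}\label{lem:chain}
There are absolute constants $\alpha$ and $A$ for which $\|\nabla^2\bar f\|\le C$ everywhere, and $\|\nabla\bar f(x)\|\ge\alpha$ whenever $\|x\|>R$ or $t_K\le\frac12$.
\end{lemma}

\begin{proof}
Let $f_0(x)=\frac12\|x\|^2-\sum_kW(t_k)$, and let $x_\perp$ be the part of $x$ orthogonal to all $u_k$. Then
\[
\nabla f_0=x_\perp+\sum_kV(t_k)u_k,\qquad \|\nabla^2f_0\|\le3,\qquad \Gamma(t,\|x\|^2)=\|\nabla f_0\|^2 .
\]
The summands of $P$ have disjoint supports, since summand $i$ requires $|y_i|\le\frac12$ and every later one requires $|y_i-1|\le\frac1{10}$. Hence $P$, $\nabla P$ and $\nabla^2P$ are bounded by absolute constants. Where $\Gamma\le\frac1{100}$, we have $\|\nabla_x\Gamma\|=2\|\nabla^2f_0\nabla f_0\|\le1$. So the gradient of $\psi(\Gamma)P$ with respect to $x$ is at most a constant $C_0$ that does not depend on $\alpha$. Fix $\alpha$ with $3\alpha C_0\le\frac1{40}$.

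The Hessian $\nabla_x^2\Gamma$ is bounded, being diagonal in an orthonormal basis that contains the $u_k$. Thus, as a function of $x$, the bracket in $H$ has value $O(K)$, gradient $O(\sqrt K)$ and Hessian $O(1)$. Its prefactor has gradient $O(1/\sqrt{AK})$ and Hessian $O(1/(AK))$. This proves $\|\nabla^2\bar f\|\le C$. It also gives $\|\nabla\bar f(x)-x\|\le C\sqrt K$, uniformly in $A\ge1$. Fix $A$ so large that $\|\nabla\bar f(x)\|\ge1$ whenever $\|x\|^2\ge AK/400$. This covers $\|x\|>R$.

Now let $\|x\|^2<AK/400$ and $t_K\le\frac12$. If $\|\nabla f_0(x)\|\ge\frac1{20}$, then $\|\nabla\bar f(x)\|\ge\frac1{40}\ge\alpha$. Otherwise every $t_k$ lies in $(-\frac14,\frac14)\cup(\frac34,\frac54)$. Let $i$ be the first index with $|t_i|<\frac14$, which exists because $t_K\le\frac12$. Then $\sum_{k<i}(t_k-1)^2\le\Gamma<\frac1{400}$, so $\bar f=f_0-3\alpha t_i$ near $x$. Therefore $\langle\nabla\bar f(x),u_i\rangle=V(t_i)-3\alpha\le-\alpha$.
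\end{proof}

\subsection{The Sample Losses}
A sample is $\zeta=(z_1,\dots,z_K)$, where the $z_k\sim\mathcal N(0,I/d)$ are independent. Fix a smooth $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,\alpha/2]$ and $1$ on $[\alpha,\infty)$. Put
\[
Z_k=\nu\langle z_k,x\rangle,\qquad
\Theta_k(v)=\psi\Big(\sum_{l>k}\chi(v_l)\Big),\qquad
y_k=t_k+\Theta_k(t+Z)Z_k ,
\]
and define $F(x;\zeta)=H(y,\|x\|^2)$ and $f=\E F$. The loss thus uses the noisy direction $u_k+\nu z_k$ in place of $u_k$ until a later coordinate becomes active.

\begin{lemma}\label{lem:noise}
We have $f(0)-\inf f\le CK$, and for all $x,x'$,
\begin{gather*}
\|\nabla^2f(x)\|\le C,\qquad \|\nabla f(x)-\nabla\bar f(x)\|\le\alpha/2,\qquad \E\nabla F(x;\zeta)=\nabla f(x),\\
\E\|\nabla F(x;\zeta)-\nabla f(x)\|^2\le C\nu^2,\qquad
\E\|\nabla F(x;\zeta)-\nabla F(x';\zeta)\|^2\le C\nu^2\|x-x'\|^2 .
\end{gather*}
\end{lemma}

\begin{proof}
The first claim follows from $F(0;\zeta)=0$ and $F\ge-CK$. Since $F=\frac12\|x\|^2$ for $\|x\|\ge R$, we may assume $\|x\|\le R$. Treat $Z$ as a free variable, and expand
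\[
G(x,Z):=H\big((t_k+\Theta_k(t+Z)Z_k)_k,\ \|x\|^2\big)
=\bar f(x)+\langle\beta(x),Z\rangle+Z^\top\mathcal R(x,Z)Z ,
\]
where
\[
\beta_k(x)=\Theta_k(t)\,\partial_{y_k}H(t,\|x\|^2),\qquad
\mathcal R(x,Z)=\int_0^1(1-\theta)\nabla_Z^2G(x,\theta Z)\,d\theta .
\]

\textbf{The linear term.} We claim that $\beta$ and its Jacobian have norm at most $C$. Let $\ell$ be the last index with $t_\ell\ge\alpha$, or $\ell=0$ if there is none. For $k<\ell$, the factor $\Theta_k(t)$ vanishes near $x$. Also,
\[
\partial_{y_k}H=-\psi\Big(\frac\rho{AK}\Big)\Big[W'(y_k)+6\alpha\,\psi'(\Gamma)\big(V(y_k)V'(y_k)-y_k\big)P+3\alpha\,\psi(\Gamma)\,\partial_kP\Big].
\]
For $k\ge\ell+2$ this vanishes near $x$, because $t_{k-1},t_k<\alpha$. So only $\beta_\ell$ and $\beta_{\ell+1}$ matter. By the estimates in Lemma~\ref{lem:chain}, each $\partial_{y_k}H(t,\|x\|^2)$ is bounded and has bounded gradient in $x$. The same holds for $\Theta_k(t)$. Indeed, $\chi\ge0$ implies $(\chi')^2\le2\|\chi''\|_\infty\chi$, so $\sum_{l>k}\chi'(t_l)^2\le C$ on the support of $\Theta_k$. This proves the claim.

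\textbf{The other terms.} The function $G$ is built from $t$, $Z$ and $\|x\|^2$ by a fixed number of layers of $K$-term sums, products of boundedly many factors, and scalar functions with bounded derivatives. Its derivatives of orders one to four therefore have norm at most $K^C(1+\|Z\|)^C$, with no dependence on $d$. The same bound holds for $\beta$, $\mathcal R$ and their first two derivatives.

Let $\mathbf Z$ be the matrix with columns $\nu z_k$, so that $Z=\mathbf Z^\top x$. Fix a unit vector $e$ and let $Z'=\mathbf Z^\top e$. In $L^p$, for any fixed $p$, the norm $\|\mathbf Z\|$ is $O(\nu\sqrt K)$, while $\|Z\|$ and $\|Z'\|$ are $O(\nu K/\sqrt d)$. Differentiating the expansion gives
\[
\nabla F=\nabla\bar f+\mathbf Z\beta+\mathcal E_1,\qquad
\nabla^2F\,e=\nabla^2\bar f\,e+\mathbf Z\,\partial_e\beta+\mathcal E_2 ,
\]
where every term of $\mathcal E_1$ contains a factor $Z$, and every term of $\mathcal E_2$ contains a factor $Z$ or $Z'$. By H\"older's inequality both have $L^2$ norm at most $(K\nu)^C/\sqrt d$, which is at most $\alpha/2$ by \eqref{eq:d}.

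The polynomial bounds above justify differentiating under the expectation. For a fixed vector $v$ we have $\E\mathbf Zv=0$ and $\E\|\mathbf Zv\|^2=\nu^2\|v\|^2$. This gives the bounds on $\nabla^2f$, on $\nabla f-\nabla\bar f$ and on the variance. It also gives $\E\|\nabla^2F\,e\|^2\le C\nu^2$, and integrating along the segment from $x$ to $x'$ proves the last claim.
\end{proof}

Let $F^{(j)}$ be defined by the same formulas as $F$, with all indices restricted to $1,\dots,j$ and with the prefactor $\psi(\rho/(AK))$ unchanged. In $F^{(j)}$ we have $\Theta_j=1$. Hence
\begin{equation}\label{eq:dep}
F^{(j)}(\cdot;\zeta)\ \text{ depends only on }\ (u_k,z_k)_{k<j}\ \text{ and }\ u_j+\nu z_j .
\end{equation}
Let $\Pi_j$ be the projection onto the orthogonal complement of $u_1,\dots,u_{j-1}$. We say that $x$ \emph{hits} $u_j$ if $\langle x,u_j\rangle\ge\frac12$ and $\|\Pi_jx\|\le2$.

\begin{lemma}\label{lem:local}
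Let $\delta=\alpha/(4K)$. Suppose that $|Z_k|\le\delta$ for all $k$, that $t_l<\alpha/4$ for all $l>j$, and that $x$ does not hit $u_j$. Then $F(\cdot;\zeta)=F^{(j)}(\cdot;\zeta)$ near $x$. The same conclusion holds whenever $\|x\|>R$.
\end{lemma}

\begin{proof}
The cases $\|x\|>R$ and $j=K$ are immediate. Otherwise, near $x$ we have $t_l+Z_l<\alpha/2$ for all $l>j$. So $y_1,\dots,y_j$ are the same in both functions, and $y_l=t_l+Z_l<\alpha$ for $l>j$. These later coordinates contribute nothing to $\sum_kW(y_k)$ or to $\Gamma$, and the summands of $P$ with $i>j+1$ vanish. The only remaining difference is a multiple of
\[
\psi(\Gamma)\,\psi\Big(\sum_{k\le j}(y_k-1)^2\Big)\phi(y_{j+1}).
\]
If this does not vanish near $x$, then at $x$ we have $\Gamma\le\frac1{100}$ and $|y_k-1|\le\frac1{10}$ for $k\le j$. Since $|y_k-t_k|\le\delta$, it follows that $t_j\ge\frac12$ and
\[
\|\Pi_jx\|^2=\|x\|^2-\sum_{k<j}t_k^2\le\Gamma+y_j^2+\sum_{k<j}(y_k^2-t_k^2)\le0.01+1.21+3K\delta<4 .
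\]
So $x$ hits $u_j$, a contradiction.
\end{proof}

\subsection{The Cost of One Direction}
We use two standard facts about a uniform point $u$ on the unit sphere of a space of dimension $D\ge3$. For a unit vector $e$ and $\theta\ge0$ \citep{ball97},
\begin{equation}\label{eq:cap}
\Pr(\langle u,e\rangle\ge\theta)\le\exp(-D\theta^2/2).
\end{equation}
For a smooth positive function $g$, the log-Sobolev inequality \citep[Section~5.7]{bgl14} states that
\begin{equation}\label{eq:lsi}
\E\Big[g(u)\log\frac{g(u)}{\E g}\Big]\le\frac1{2(D-2)}\,\E\frac{\|\nabla g(u)\|^2}{g(u)} .
\end{equation}

\begin{lemma}\label{lem:info}
There is an absolute constant $c_1\in(0,1)$ with the following property. Let $u$ be uniform on the unit sphere of a fixed subspace of dimension $D\ge d/2+2$, and let $\Pi$ be the projection onto it. Given $u$, each worker $i$ independently holds a tuple $Y_i$ of $\tau$ independent draws from $\mathcal N(u,\nu^2I/d)$. The nodes communicate deterministically, and the server reads at most $b$ bits. Each worker then lists at most $2\tau$ points. If
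\[
\tau\le c_1\nu^2,\qquad \frac{\tau}{\nu^2}\min\{b,nd\}\le c_1d,\qquad d\ge C\log(2n\tau),
\]
then with probability at least $0.99$ no listed point $x$ has both $\langle x,u\rangle\ge\frac12$ and $\|\Pi x\|\le2$.
\end{lemma}

\begin{proof}
Let $\pi$ be the string read by the server. It takes at most $2^b$ values and determines everything the server sends. The inputs that produce a given $\pi$ form a product set $A_1(\pi)\times\dots\times A_n(\pi)$. For $v\in\R^d$, let $\mu_v$ be the law of $Y_i$ when the mean is $v$. The probability of $\pi$ given $u$ is then
\[
p_u(\pi)=\prod_i\mu_u(A_i(\pi)).
\]
We discard the strings for which some $A_i(\pi)$ is a null set, and write $p(\pi)=\E\, p_u(\pi)$.

\textbf{Information at the server.} Put $\kappa^2=\tau d/\nu^2$. Under $\mu_u$, the score of $Y_i$ (the gradient of its log-density in $u$) has law $\mathcal N(0,\kappa^2I)$. The vector $\varphi_i=\nabla_u\log\mu_u(A_i(\pi))$ is the conditional mean of this score on $A_i(\pi)$. By Jensen's inequality, for every vector $v$,
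\[
\exp\langle v,\varphi_i\rangle\le\frac{\exp(\kappa^2\|v\|^2/2)}{\mu_u(A_i(\pi))}.
\]
The choice $v=\varphi_i/\kappa^2$ gives $\|\varphi_i\|^2\le2\kappa^2\log(1/\mu_u(A_i(\pi)))$.

The identity
\begin{equation}\label{eq:one}
\sum_\pi\prod_i\mu_{v_i}(A_i(\pi))=1
\end{equation}
holds for all means $v_1,\dots,v_n$. For $i\ne i'$, differentiate it in the same coordinate of $v_i$ and $v_{i'}$, sum over coordinates, and set all means to $u$. This gives $\sum_\pi p_u(\pi)\langle\varphi_i,\varphi_{i'}\rangle=0$. Hence
\[
\sum_\pi\frac{\|\nabla_up_u(\pi)\|^2}{p_u(\pi)}
=\sum_\pi p_u(\pi)\sum_i\|\varphi_i\|^2
\le2\kappa^2\sum_\pi p_u(\pi)\log\frac1{p_u(\pi)}\le2\kappa^2b .
\]
Apply \eqref{eq:lsi} to each function $u\mapsto p_u(\pi)$ and sum over $\pi$. The mutual information satisfies $I(u;\pi)\le\kappa^2b/(D-2)\le2\tau b/\nu^2$. Also, $I(u;\pi)\le n\,\E\,\mathrm{KL}(\mu_u\|\mu_0)=n\kappa^2/2$. Together these give $I(u;\pi)\le2c_1d$.

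\textbf{Adding the data of one worker.} For each $i$, compare the true law of $(u,\pi,Y_i)$ with a reference law. Under the latter, $u$ is uniform, $\pi\sim p$ is independent of $u$, and $Y_i\sim\mu_0(\cdot\mid A_i(\pi))$. The density of the true law with respect to the reference law is
\begin{equation}\label{eq:ratio}
\frac{p_u(\pi)}{p(\pi)}\cdot\frac{d\mu_u}{d\mu_0}(Y_i)\cdot\frac{\mu_0(A_i(\pi))}{\mu_u(A_i(\pi))}.
\end{equation}
We bound the true probability that each factor exceeds $e^{d/400}$.
\begin{itemize}
\item The first factor is the same for all $i$. Its logarithm has mean $I(u;\pi)$, and it is below $-\theta$ with probability at most $e^{-\theta}$. So the positive part of the logarithm has mean at most $2c_1d+1$. The probability in question is at most $400(2c_1d+1)/d\le\frac1{200}$ for small $c_1$ and large $d$.
\item The second factor has mean $e^{\kappa^2}\le e^{c_1d}$, so the probability is at most $e^{-d/800}$.
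\item The third factor has mean $1$ by \eqref{eq:one}, so the probability is at most $e^{-d/400}$.
\end{itemize}
The list of worker $i$ is a function of $(\pi,Y_i)$, and so it is independent of $u$ under the reference law. By \eqref{eq:cap} with $\theta=\frac14$, it contains a point of the stated kind with reference probability at most $2\tau e^{-d/64}$. By \eqref{eq:ratio} and a union bound, the true probability that some list contains one is at most
\[
\frac1{200}+n\Big(2e^{-d/800}+2\tau e^{3d/400-d/64}\Big)\le\frac1{100}.\qedhere
\]
\end{proof}

\subsection{The Cost of All Directions}
Set
\begin{equation}\label{eq:tau}
\tau=\max\Big\{1,\ \Big\lfloor c_1\min\big\{\nu^2,\ \max\{\nu^2/n,\ \nu\sqrt{d/B}\}\big\}\Big\rfloor\Big\}
\ \gtrsim\ 1+\frac{\nu^2}{\min\{n,\,1+\nu\sqrt{B/d}\}} .
\end{equation}

\begin{lemma}\label{lem:all}
Consider a protocol with $T\le K\tau/8$ iterations in which the server reads at most $BT$ bits. For some choice of $u_1,\dots,u_K$, its output satisfies $\|\nabla f(\hat x)\|\ge\alpha/2$ with probability at least $0.9$.
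\end{lemma}

\begin{proof}
Draw the orthonormal vectors $u_1,\dots,u_K$ uniformly at random. We study an auxiliary run, in which queries are answered by $F^{(j)}$ for a current \emph{level} $j$. The level is $0$ when the first queries are chosen, and becomes $1$ before they are answered. \emph{Phase} $j$ consists of the iterations answered at level $j$. After each such iteration, the workers choose their next queries. If $j<K$, we raise the level by one before answering them in each of the following cases:
\begin{enumerate}
\item[(a)] the phase has lasted $\tau$ iterations;
\item[(b)] the server has read more than $B\tau$ bits during the phase;
\item[(c)] neither (a) nor (b) holds, but one of the new queries hits $u_j$.
\end{enumerate}
The history up to any moment at level $j$, including the fact that the level is $j$, is determined by $u_1,\dots,u_j$, the samples and the coins of the protocol. Given these, each $u_l$ with $l>j$ is uniform on the unit sphere orthogonal to $u_1,\dots,u_j$.

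\textbf{The level rises slowly.} At most $T/\tau\le K/8$ phases end by (a), and at most $BT/(B\tau)\le K/8$ end by (b). If $\tau=1$, case (c) never occurs.

Suppose $\tau>1$ and phase $j$ is reached. Condition on $u_1,\dots,u_{j-1}$, on all coins, and on the components $z_1,\dots,z_{j-1}$ of all samples. This fixes the history before the phase. Continue the run at level $j$, ignoring hits, and stop after $\tau$ iterations, at the end of the protocol, or just before the server reads more than $B\tau$ bits. By \eqref{eq:dep}, each worker can simulate its part from $\tau$ private copies of $u_j+\nu z_j$. Let it list its queries. By \eqref{eq:d} and \eqref{eq:tau}, Lemma~\ref{lem:info} applies with $b=B\tau$. Hence the phase ends by (c) with conditional probability at most $0.01$.

By Markov's inequality, with probability at least $0.92$ at most $K/8$ phases end by (c). The final level is then at most $1+3K/8<K$.

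\textbf{The auxiliary run equals the real run.} Call the auxiliary run \emph{exceptional} in either of two cases:
\begin{itemize}
\item a query or the output has norm at most $R$, is chosen at some level $j$, and has $t_l\ge\alpha/4$ for some $l>j$;
\item a query of norm at most $R$ has $|Z_k|>\delta$ for some $k$.
\end{itemize}
Each sample is independent of the two points at which it is queried. By \eqref{eq:cap} and the Gaussian tail bound, the run is exceptional with probability at most
\[
(2nT+1)K\Big[\exp\Big(-\frac{(d-K)\alpha^2}{32R^2}\Big)+2\exp\Big(-\frac{d\delta^2}{2\nu^2R^2}\Big)\Big]\le0.01 ,
\]
where we used $T\le K\nu^2$ and \eqref{eq:d}.

Suppose the run is not exceptional, and consider a query of norm at most $R$ answered at level $j<K$. It does not hit $u_j$. In the first iteration of the phase this holds because the query was chosen at level $j-1$, and afterwards it holds by rule (c). So Lemma~\ref{lem:local} shows that every answer agrees with $F$. By induction over the iterations, the real run with the same samples and coins is identical to the auxiliary one.

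With probability at least $0.9$, the run is not exceptional and the final level is below $K$. Then $\|\hat x\|>R$ or $\langle\hat x,u_K\rangle<\alpha/4$, and Lemmas~\ref{lem:chain} and~\ref{lem:noise} give $\|\nabla f(\hat x)\|\ge\alpha/2$. This holds on average over $u_1,\dots,u_K$, and hence for some choice of them.
\end{proof}

\subsection{Rescaling}
\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $g=4\eta/\alpha$, and use the losses $gh\,F(x/h;\zeta)$ for a length $h>0$. The gradient bound of Lemma~\ref{lem:all} becomes $2\eta$. So a protocol that solves all these problems has $T>K\tau/8$. By Lemma~\ref{lem:noise}, the gap is at most $CghK$, the smoothness at most $Cg/h$, the variance at most $Cg^2\nu^2$, and the mean-square smoothness at most $Cg\nu/h$. The variance is at most $\sigma^2$ for every $\nu\in[1,cs]$, and this interval is non-empty by \eqref{eq:range}.

For the first part, take $\nu=cs$, $h=Cg/L$ and $K=\lfloor\Delta/(Cgh)\rfloor\asymp\Lambda$. Assumption~\ref{ass:var} holds, and \eqref{eq:tau} gives $T\gtrsim\Lambda(1+s^2/S(B))$.

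For the second part, take $h=Cg\nu/L$ and $K=\lfloor\Delta/(Cgh)\rfloor\asymp\Lambda/\nu$. Both assumptions hold. The choice $\nu=cs$ gives $T\gtrsim\Lambda s/S(B)$, and the choice $\nu=1$ gives $T\gtrsim\Lambda$.

In each case $K\ge2$ by \eqref{eq:range}. Also $K\nu\lesssim\Lambda^2$, so \eqref{eq:d} follows from the hypothesis on $d$.
\end{proof}

\section{Proof of Corollary~\ref{cor}}

\begin{proof}
The lower bounds are Theorem~\ref{thm:low}. For the upper bounds we give algorithms with $\E\|\nabla f(\hat x)\|\le18\eta$ whose messages fit into prescribed lengths with probability at least $0.99$. We pad the messages to these lengths and replace any overlong message by zero, so the schedule is fixed in advance. Running with $\eta/100$ in place of $\eta$ then solves the problem, by Markov's inequality. To respect the bandwidth, we pause the computation while messages are in transit.

\textbf{The bound on $T_2$.} Let $q=\big\lceil48s/n+\sqrt{(d/B)\log^3\Lambda}\,\big\rceil$, and suppose first that $q\le s$. By Appendix~\ref{app:up}, \MS\ has $N\lesssim\Lambda/q$ epochs and exchanges $O(Nd\log^3\Lambda)$ bits. Communication therefore takes $O(N+N(d/B)\log^3\Lambda)=O(Nq^2)$ iterations, and the total time is $O(\Lambda q)$.

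If $q>s$, the leader works alone. It runs its part of Algorithm~\ref{alg} with $\lceil s\rceil$ in place of $q$, and takes for $v_0$ the average of $\lceil s\rceil^2$ stochastic gradients at $x^e$. This is SPIDER. Its estimates have mean squared error at most $2\eta^2$, so the descent argument of Appendix~\ref{app:up} applies, and it takes $O(\Lambda s)$ iterations. In both cases,
\[
T_2\lesssim\Lambda\min\{q,s\}\lesssim\Lambda+\frac{\Lambda s}{S(B/\log^3\Lambda)} .
\]

\textbf{The bound on $T_1$.} Here the known method of quantized minibatch SGD suffices \citep[cf.][]{alistarh17,shadowheart24}. Let $m=\lfloor\min\{n,\,s^2,\,s\sqrt{B/d}\}\rfloor$, and suppose first that $m\ge1$. Define $\mathcal Q[v]=\widetilde Q_r[v]$, where $r$ is the smallest of $\eta,2\eta,4\eta,\dots$ that is at least $\|v\|$. Then $\mathcal Q$ is unbiased, with variance at most $\|v\|^2+\eta^2$. If $\|v\|\le2^d\eta$, it takes $O(d)$ bits, including the description of $r$.

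In each step, $m$ workers each average $\lceil s^2/m\rceil$ stochastic gradients at $x_t$ and send the result through $\mathcal Q$. The server forms the mean $\bar v$ and returns $g_t=\mathcal Q[\bar v]$, and these workers set $x_{t+1}=x_t-g_t/(4L)$. Given $x_t$, the vector $g_t$ is unbiased, and
\[
\E\|\bar v\|^2\le2\|\nabla f(x_t)\|^2+3\eta^2,\qquad
\E\|g_t\|^2\le4\|\nabla f(x_t)\|^2+7\eta^2 .
\]
By smoothness,
\[
\E f(x_{t+1})\le\E f(x_t)-\frac1{8L}\E\|\nabla f(x_t)\|^2+\frac{7\eta^2}{32L}.
\]
After $\lceil\Lambda\rceil$ steps, a uniformly random iterate therefore has $\E\|\nabla f(\hat x)\|^2\le10\eta^2$. The second moments of all inputs of $\mathcal Q$ sum to $O(\Lambda^5\eta^2)$, so with probability at least $0.99$ none has norm above $2^d\eta$. Since $m^2\le s^2B/d$, one step takes $O(1+s^2/m+md/B)=O(s^2/m)$ iterations. Also $m\gtrsim\min\{S(B),s^2\}$, which gives the claimed bound.

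If $m=0$, then $S(B)\le2$. Worker $1$ runs the same method alone with batches of $\lceil s^2\rceil$ samples, in $O(\Lambda s^2)$ iterations.
\end{proof}

\end{document}
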